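# The Exact Efficiency of Hessian-Free Distributed Inference on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed quasi-Newton methods match the pooled estimator after finitely many rounds of $O(p)$-sized messages, provided that the workers hold identically distributed data. We determine what is possible when they do not. Suppose that $M$ workers ($M$ even), with $N$ observations in total, share a $p$-dimensional Gaussian regression parameter. Their information matrices are arbitrary with eigenvalues in $[1,\kappa]$, and confidence intervals are wanted for $k$ prespecified coefficients. We prove that, as $p\to\infty$, the shortest intervals that any $R$-round, $B$-bit protocol can guarantee are exactly $\coth(D\alpha)$ times as long as the pooled ones, where $e^{\alpha}=(\sqrt\kappa+1)/(\sqrt\kappa-1)$. Up to a factor $M\log N$ in the location of the transitions, $D=1$ for $k\ll B\ll p$, $D=R$ for $p\ll B\ll kp$, $D=2R$ for $kp\ll B\ll p^2$, and $D=\infty$ beyond. Thus no fixed number of Hessian-free rounds is efficient under heterogeneity. Moreover, inference on a few coefficients needs exactly half as many rounds as inference on all of them. The lower bound allows arbitrary messages and unlimited local computation, and it also gives the power envelope of tests.

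## 1. INTRODUCTION

Large datasets are often stored on several worker computers that can reach one another only through a central computer. When the workers are hospitals, regions or time periods, they may obey one regression relationship while having very different covariates. The analyst typically wants confidence intervals and tests for a few coefficients, and wants them to be as sharp as those from the pooled data.

Let $\theta_0\in\mathbb R^p$ be the common parameter. Worker $m$ has $n$ observations, a local estimator $\widehat\theta_{(m)}$ and an information matrix $\Omega_m$. With $N=nM$ and $\Omega=M^{-1}\sum_m\Omega_m$, the global estimator is, to first order,
$$
\widehat\theta_{\rm ge}=\Omega^{-1}\,M^{-1}\sum_{m=1}^M\Omega_m\widehat\theta_{(m)} .\tag{1.1}
$$
One can evaluate (1.1) directly by collecting all the $\Omega_m$. This is efficient under heterogeneity and takes one round (Zhu et al., 2021), but each worker must send of order $p^2$ numbers. The plain average of the local estimators (Zhang et al., 2013) costs only $p$ numbers, but it is inefficient unless the $\Omega_m$ agree.

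Many multi-round methods therefore exchange vectors only (Shamir et al., 2014; Jordan et al., 2019). Our starting point is the distributed quasi-Newton (DQN) method of Wu, Huang and Wang (2023). It neither transmits nor inverts a Hessian, and it is efficient after a *fixed* number of rounds. Its guarantee needs homogeneous workers, and its authors pose the heterogeneous case as an open problem. The available remedies assume further structure, such as a density-ratio model or sparse Hessians (Duan et al., 2022; Li et al., 2021).

Existing lower bounds do not say whether such structure is needed. Information-theoretic bounds for distributed estimation concern the rate of convergence as a function of the number of bits (Braverman et al., 2016; Barnes et al., 2020). Here plain averaging already has the optimal rate, so the whole question lies in the constant. Dobriban and Sheng (2021) compute exact constants, but for particular averaging procedures. The closest work is that of Arjevani and Shamir (2015). They bound the number of rounds needed to approximate an entire minimizer, for algorithms obeying a span restriction, and they remove the restriction for one round. Such bounds do not limit inference on a single coefficient, which can be strictly easier, as we shall see.

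This paper finds the exact constant over all protocols. For one coefficient, $R$ rounds and a subquadratic budget that permits sending vectors, the minimax efficiency is
$$
\tanh^2(2R\alpha),\qquad \alpha=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}. \tag{1.2}
$$
For all $p$ coefficients it is $\tanh^2(R\alpha)$. Theorem 3 gives the dependence on the budget and on the number of coefficients. In particular, the finite-round efficiency of DQN cannot be extended to heterogeneous data by any method with $o(p^2)$ bits.

The procedure that attains the bound uses classical tools: Chebyshev iteration (Golub and Varga, 1961) and evaluation of a bilinear form from both ends (Golub and Meurant, 2010). The main work is the converse. It rests on a statement about products of random rotations (Lemma 3): after $R$ rounds, two parties who hold $2R+1$ alternating factors cannot predict a given *entry* of the product better than by guessing zero. This is a two-ended, continuous relative of pointer chasing (Nisan and Wigderson, 1993). Our proof bounds a conditional variance from below, in the spirit of the gap-Hamming arguments of Chakrabarti and Regev (2012) and Vidick (2012).

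Section 2 presents the procedure and the theorems. Section 3 evaluates the bound numerically, and Section 4 concludes. The proofs are in the Appendix.

## 2. METHODOLOGY

### 2.1. Model and Communication Protocols

We work in the Gaussian linear model, in which (1.1) is exact.

- **(C1)** (*Model*) Worker $m$ holds a nonrandom $n\times p$ matrix $X_m$, unknown to the others, and $Y_m=X_m\theta_0+\varepsilon_m$. The $\varepsilon_m\sim N(0,I_n)$ are independent, and $\|\theta_0\|\le\sqrt p$.
- **(C2)** (*Heterogeneity*) The matrices $\Omega_m=X_m^\top X_m/n$ satisfy $I\preceq\Omega_m\preceq\kappa I$ for a known $\kappa>1$. They are otherwise arbitrary.
- **(C3)** (*Asymptotics*) We let $p\to\infty$, with $\kappa$ and the number of rounds $R$ fixed. The quantities $n\ge p$, $k\le p$, $B$ and the even number $M\ge2$ may depend on $p$.

An *$(R,B)$-protocol* has $R$ rounds. In each round, the workers simultaneously upload bit strings of prescribed lengths. A string may be any measurable function of the sender's data, all strings of earlier rounds, and shared or private random seeds. At most $B$ bits are uploaded in total, and broadcasts are free. The transcript $\Pi$ consists of all strings and the shared seed. The central computer has no data and reports a function of $\Pi$. In this accounting, the $K$-stage DQN method has $2K+1$ rounds.

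The targets are $\theta_{0i}=c_i^\top\theta_0$ for $i\le k$, where $c_i$ is the $i$-th coordinate vector. Any $k$ orthonormal contrasts reduce to this case by a rotation. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $z_\beta=\Phi^{-1}(1-\beta)$. Fix $\beta\in(0,1)$. The pooled $1-\beta$ interval for $\theta_{0i}$ has length
$$
L_i=2z_{\beta/2}\,(c_i^\top\Omega^{-1}c_i/N)^{1/2}.
$$
Call $\rho$ *attainable* if some sequence of $(R,B)$-protocols reports intervals $\mathrm{CI}_1,\dots,\mathrm{CI}_k$ with
$$
P(\theta_{0i}\in \mathrm{CI}_i)\ge1-\beta-o(1),\qquad P(|\mathrm{CI}_i|>\rho L_i)=o(1),
$$
uniformly over $i\le k$ and over all instances satisfying (C1) and (C2). Our goal is to find $\rho^*$, the infimum of the attainable values.

Throughout, $\alpha$ is as in (1.2) and $\gamma=(\kappa-1)/2$. Then $\gamma\cosh\alpha=(\kappa+1)/2$ and $\gamma\sinh\alpha=\sqrt\kappa$. We write $a\ll b$ for $a=o(b)$.

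### 2.2. Two-Sided Chebyshev Estimator

For an integer $D\ge1$, which we call the *depth*, define
$$
q_D(\lambda)=\frac{\sin D\varphi}{\sin\varphi}\cdot\frac{\sinh\alpha}{\sinh D\alpha},\qquad \lambda=\gamma(\cosh\alpha-\cos\varphi).
$$
This is a rescaled Chebyshev polynomial of the second kind. It has degree $D-1$, and $q_D(0)=1$. Write $q_D(\lambda)=1-\lambda\widetilde q_D(\lambda)$. Put $\bar\theta=M^{-1}\sum_m\widehat\theta_{(m)}$ and $\bar b=M^{-1}\sum_m\Omega_m\widehat\theta_{(m)}$, and define
$$
\widehat\theta^{D}=q_D(\Omega)\bar\theta+\widetilde q_D(\Omega)\bar b.\tag{2.1}
$$
The following steps produce the first $k$ coordinates of $\widehat\theta^{2R}$, with standard errors, in $R$ rounds.

**Step 1.** Worker $m$ computes its least squares estimator $\widehat\theta_{(m)}$. In round 1 it uploads $\widehat\theta_{(m)}$, $\Omega_m\widehat\theta_{(m)}$ and $\Omega_mc_1,\dots,\Omega_mc_k$. The central computer averages each of these $k+2$ vectors over the workers.

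**Step 2.** In each later round, the workers multiply the latest $k+2$ averages by $\Omega_m$, and the results are averaged again. After round $R$, the central computer has $\Omega^j\bar\theta$ and $\Omega^j\bar b$ for $j\le R-1$, and $\Omega^jc_i$ for $j\le R$.

**Step 3.** Inner products of these vectors give $c_i^\top\Omega^j\bar\theta$ and $c_i^\top\Omega^j\bar b$ for all $j\le2R-1$. By (2.1), they determine $\widehat\theta^{D}_i$ for $D=2R$.

**Step 4.** Before round 1, each worker also draws $J$ independent vectors from $N(0,\Omega_m^{-1}/n)$, by regressing simulated noise on $X_m$. These pass through Steps 1–3 alongside $\widehat\theta_{(m)}$ and yield numbers $e^*_{i1},\dots,e^*_{iJ}$. With $t_{J,\beta/2}$ the upper Student quantile, report
$$
\widehat\theta^{D}_i\pm t_{J,\beta/2}\Big\{J^{-1}\sum_{j=1}^J(e^*_{ij})^2\Big\}^{1/2}.\tag{2.2}
$$

Each worker sends $(k+2J+2)p$ numbers per round. Dropping the vectors $\Omega^jc_i$ leaves $(2J+2)p$ numbers per round and gives (2.2) with $D=R$, for every coordinate. For $D=1$, one message of $k(J+1)$ numbers suffices. No Hessian is transmitted, and the local fits can be computed from matrix-vector products.

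### 2.3. Theoretical Properties

**Theorem 1.** *Assume (C1) and (C2). For all $M$, $D$ and $J$, the estimator $\widehat\theta^D$ is normal with mean $\theta_0$, and*
$$
\operatorname{cov}(\widehat\theta^{D})\preceq\coth^2(D\alpha)\operatorname{cov}(\widehat\theta_{\rm ge}).
$$
*The interval (2.2) has coverage exactly $1-\beta$.*

The proof is in Appendix A.1. For $D=1$ the factor is $(\kappa+1)^2/(4\kappa)$, the Kantorovich constant familiar from the efficiency of least squares (Watson, 1955). The guarantee carries over to regular likelihood models.

**Corollary 1.** *Suppose that $\widehat\theta_{(m)}-\theta_0=\Omega_m^{-1}s_m+r_m$, where the $\Omega_m$ obey the bounds in (C2). Suppose that each $s_m$ is an average of $n$ centered scores with covariance $\Omega_m$, and that the $N$ scores are independent and have uniformly bounded third absolute moments in every unit direction. Run the procedure with symmetric estimates $\widehat\Omega_m$, and let $\delta=\max_m\|\widehat\Omega_m-\Omega_m\|$. If $N\to\infty$, $\delta=o_p(1)$ and*
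$$
M^{-1}\sum_m\big(\|r_m\|+\delta\|\widehat\theta_{(m)}-\theta_0\|\big)=o_p(N^{-1/2}),
$$
*then, for fixed $D$, $\widehat\theta^D_i$ is asymptotically normal with variance at most $\coth^2(D\alpha)\,c_i^\top\Omega^{-1}c_i/N$. The coverage of (2.2) tends to $1-\beta$.*

### 2.4. An Information Bound for All Protocols

We first treat two populations whose information matrices are known up to a common rotation. Fix positive definite $d\times d$ matrices $\Lambda_1,\Lambda_2$. Equip $\mathcal H=\mathbb R^{d\times d}$ with $\langle W,W'\rangle=\operatorname{tr}(W^\top W')/d$ and the corresponding norm $|W|$. For $g=1,2$, let $\mathcal A_g$ be the set of polynomials in $\Lambda_g$. Define the increasing subspaces
$$
\mathcal V_{1,j}=\operatorname{span}(\cdots\mathcal A_1\mathcal A_2\mathcal A_1),\qquad
\mathcal V_{2,j}=\operatorname{span}(\cdots\mathcal A_2\mathcal A_1\mathcal A_2),
$$
with $j$ alternating factors each, and put $\mathcal V_{g,\infty}=\mathcal H$. The *depth-$D$ variance bound* is
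$$
v_D=\min\big\{|W_1|^2+|W_2|^2:\ W_g\in\mathcal V_{g,D},\ W_1\Lambda_1^{1/2}+W_2\Lambda_2^{1/2}=I\big\}.\tag{2.3}
$$
The choice $W_g=\Lambda_g^{-1/2}/2$ is always feasible. By the Gauss–Markov theorem, $v_\infty=\operatorname{tr}\{(\Lambda_1+\Lambda_2)^{-1}\}/d$.

Let $p=d^2r$, and identify $\mathbb R^p$ with $\mathcal H\otimes\mathbb R^r$, so that $\|A\otimes x\|=\|A\|_F\|x\|$. For $W\in\mathcal H$ and an orthogonal $p\times p$ matrix $G$, let $W^G$ be the linear map $G(A\otimes x)\mapsto G(WA\otimes x)$. Thus $W^G$ is a rotated block-diagonal matrix with $dr$ copies of $W$.

Fix an $n\times p$ matrix $\Xi$ with $\Xi^\top\Xi=nI$, and split the workers into two equal groups. Workers in group $g$ have
$$
X_m=\Xi\,(\Lambda_g^{1/2})^G,\qquad \theta_0=(2/N)^{1/2}h.\tag{2.4}
$$
Here $G$ is Haar distributed on $O(p)$, $h\sim N(0,\sqrt p\,I)$, and $G$, $h$ and the errors are independent.

**Theorem 2.** *Consider the model (2.4) under (C3), and any sequence of $(R,B)$-protocols. Suppose that one of the following holds:*

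- *(i) $D=1$ and $B\ll p$;*
- *(ii) $D=R$ and $B+p\log p\ll kp$;*
- *(iii) $D=2R$ and $B\ll p^2$;*
- *(iv) $D=\infty$.*

*(a) Any estimates $\widehat\theta_1,\dots,\widehat\theta_k$ computed from $\Pi$ satisfy, for every $w>0$,*
$$
\limsup_{p\to\infty}\ \frac1k\sum_{i=1}^kP\big\{(N/2)^{1/2}|\widehat\theta_i-\theta_{0i}|\le w\big\}\le2\Phi(w/\sqrt{v_D})-1 .
$$
*(b) Let $k=1$, and let $\pi(x)$ be the rejection probability of a test based on $\Pi$, given $h_1=x$. If $\limsup\pi(0)\le\beta$, then $\limsup\pi(x)\le\Phi(|x|/\sqrt{v_D}-z_\beta)$ for every $x$.*

The proof is in Appendix A.3. The theorem says that no protocol does better than a single normal observation with variance $v_D$.

The bound is sharp for every pair $(\Lambda_1,\Lambda_2)$, once the budget covers the required messages. To see this, apply $(W_g\Lambda_g^{1/2})^G$ to the average local estimator of group $g$, and add the two results. This estimator is unbiased, and each coordinate has rescaled variance tending to $v_D$. It involves a bounded number of products of $D$ factors. When $D=2R$, the workers apply $R$ factors to the data and the other $R$ to $c_i$.

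Maximizing $v_D/v_\infty$ over pairs gives the main result.

**Theorem 3.** *Under (C1)–(C3),*
$$
\rho^*=\begin{cases}
\coth\alpha,& Mk\log N\ll B\ll p,\\
\coth(R\alpha),& Mp\log N\ll B\ll kp,\\
\coth(2R\alpha),& Mkp\log N\ll B\ll p^2,\\
1,& Mp^2\log N\ll B .
\end{cases}
$$
*Moreover, $\rho^*\ge\coth(2R\alpha)>1$ whenever $B\ll p^2$.*

The proof is in Appendix A.4. Within each range, additional bits do not shorten the intervals. For one coefficient and $M\log N=p^{o(1)}$, a budget of $p^{1.99}$ bits is no better than one of $p^{1.01}$. Quasi-Newton updates, Hessian sketches and exact local solves are all protocols in our sense, so none of them improves on Section 2.2 in the worst case. Theorems 1 and 2(b) likewise identify (1.2) as the worst-case Pitman efficiency of the best one-sided test.

## 3. NUMERICAL ILLUSTRATION

Table 1 evaluates the formulas of Theorem 3; it is not a simulation. At $\kappa=25$, plain averaging can give intervals 2.6 times as long as the pooled ones. The two-sided procedure lowers this factor to 1.49 in the same single round, and to 1.08 in two rounds.

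*Table 1. Optimal interval length relative to the pooled interval.*

| $\kappa$ | All coefficients, $R=1$ | $R=2$ | $R=3$ | One coefficient, $R=1$ | $R=2$ | $R=3$ |
|---|---|---|---|---|---|---|
| 9 | 1.667 | 1.133 | 1.032 | 1.133 | 1.008 | 1.000 |
| 25 | 2.600 | 1.492 | 1.192 | 1.492 | 1.081 | 1.016 |
| 100 | 5.050 | 2.624 | 1.857 | 2.624 | 1.503 | 1.198 |

## 4. CONCLUDING REMARKS

Under heterogeneity, a fixed number of rounds, subquadratic communication and full efficiency are incompatible. Theorem 3 gives the exact loss, and Section 2.2 attains it.

Three questions remain open.

1. We have not determined $\rho^*$ between the four ranges, where the gaps have multiplicative width $M\log N$.
2. The minimax lower bound assumes that $M$ is even, and the pair-by-pair bound covers two populations. An analogue of (2.3) for three or more arbitrarily related populations seems to need a new argument.
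3. The converse is proved in the Gaussian linear model, and so holds for every larger class of models. We have not proved it separately for a given nonlinear model such as logistic regression.

## APPENDIX

Below, $C$ denotes a constant that may change from line to line, and $\|Z\|_{L^2}=(E\|Z\|^2)^{1/2}$.

## Appendix A: Proof of the Main Theoretical Results

### A.1: Proof of Theorem 1

Since $\bar b=\Omega\widehat\theta_{\rm ge}$, we have $\widehat\theta^D=\widehat\theta_{\rm ge}+q_D(\Omega)(\bar\theta-\widehat\theta_{\rm ge})$. This is normal with mean $\theta_0$. Let $H=M^{-1}\sum_m\Omega_m^{-1}$. Then $\operatorname{cov}(\bar\theta)=H/N$ and $\operatorname{cov}(\bar\theta,\widehat\theta_{\rm ge})=\operatorname{cov}(\widehat\theta_{\rm ge})=\Omega^{-1}/N$. Hence
$$
N\operatorname{cov}(\widehat\theta^D)=\Omega^{-1}+q_D(\Omega)(H-\Omega^{-1})q_D(\Omega).
$$
On $[1,\kappa]$ we have $1/\lambda\le(\kappa+1-\lambda)/\kappa$. Applying this to each $\Omega_m$ and averaging gives
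$$
H-\Omega^{-1}\preceq\Omega^{-1}(\Omega-I)(\kappa I-\Omega)/\kappa .
$$
For $\lambda=\gamma(\cosh\alpha-\cos\varphi)\in[1,\kappa]$, we have $(\lambda-1)(\kappa-\lambda)/\kappa=\sin^2\varphi/\sinh^2\alpha$. Therefore
$$
1+q_D(\lambda)^2\frac{(\lambda-1)(\kappa-\lambda)}{\kappa}=1+\frac{\sin^2D\varphi}{\sinh^2D\alpha}\le\coth^2(D\alpha).
$$
This proves the covariance bound. The variables $\widehat\theta_i^D-\theta_{0i},e^*_{i1},\dots,e^*_{iJ}$ are independent centered normals with a common variance, so (2.2) is an exact Student interval. ∎

### A.2: Proof of Corollary 1

Let $C_m=q_D(\Omega)+\widetilde q_D(\Omega)\Omega_m$, and define $\widehat C_m$ likewise from the $\widehat\Omega_m$. Then $M^{-1}\sum_m\widehat C_m=I$, $\max_m\|C_m\|\le C$, and $\max_m\|\widehat C_m-C_m\|\le C\delta$ when $\delta\le1$. Hence
$$
\widehat\theta^D-\theta_0=M^{-1}\sum_m\widehat C_m(\widehat\theta_{(m)}-\theta_0)=M^{-1}\sum_mC_m\Omega_m^{-1}s_m+o_p(N^{-1/2}).
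$$
The leading term has the covariance computed in A.1. Its $i$-th coordinate has variance $\sigma_i^2\ge1/(\kappa N)$ and is asymptotically normal by Lyapunov's theorem. Given the data, the $e^*_{ij}$ are independent centered normals with variance $\sigma_i^2\{1+o_p(1)\}$. Slutsky's lemma completes the proof. ∎

### A.3: Proof of Theorem 2

We use a least favorable direction (Stein, 1956) and the integration by parts behind the van Trees inequality (Gill and Levit, 1995). These lead to a differential inequality of the kind used in Gaussian isoperimetry (Bakry and Ledoux, 1996). Communication enters only through Lemma 4.

*Step 1: Splitting the score.* Define
$$
\xi_g=(N/2)^{-1/2}\sum_{m\in\text{group }g}\Xi^\top\varepsilon_m,\qquad g=1,2.\tag{A.1}
$$
These are independent $N(0,I_p)$ vectors, independent of $(G,h)$. The score for $h$ is $\zeta=\sum_g(\Lambda_g^{1/2})^G\xi_g$.

Let $(W_1,W_2)$ solve (2.3). A minimum-norm solution of a linear system lies in the range of the adjoint. So there is $\Psi\in\mathcal H$ such that $W_g/v_D$ is the projection of $\Psi\Lambda_g^{1/2}$ onto $\mathcal V_{g,D}$, for both $g$. It follows that
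$$
\langle I,\Psi\rangle=\sum_g\langle W_g,\Psi\Lambda_g^{1/2}\rangle=1.
$$
Let $\iota$ be an independent uniform index in $\{1,\dots,k\}$, and put $c=c_\iota$ and $u=(\Psi^G)^\top c$. Then
$$
u^\top\zeta=\Delta+\Delta',\qquad \Delta=v_D^{-1}\sum_gc^\top W_g^G\xi_g,\qquad \Delta'=\sum_gc^\top(W_g')^G\xi_g,
$$
where $W_g'\perp\mathcal V_{g,D}$.

The vector $G^\top c$ is uniform on the sphere. Hence $c^\top W^Gc\to\langle I,W\rangle$ in $L^2$ for each fixed $W$. In particular, $c^\top u\to1$ in $L^2$.

Given $(G,\iota)$, the variable $\Delta$ is centered normal, and its variance tends in $L^2$ to $\sigma^2:=1/v_D$. Thus $\|\Delta-\sigma Z\|_{L^2}\to0$ for a standard normal $Z$. Also $E(\Delta'\mid h,\Pi,\iota)\to0$ in $L^2$. This follows from Lemma 4 in cases (i)–(iii), and $\Delta'=0$ in case (iv).

Put $\mathcal I=\phi\circ\Phi^{-1}$, with $\mathcal I(0)=\mathcal I(1)=0$. By the Neyman–Pearson lemma, $|E(\chi Z)|\le\mathcal I(E\chi)$ for every random variable $\chi\in[0,1]$. Therefore
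$$
|E(\chi\,u^\top\zeta)|\le\sigma\,\mathcal I(E\chi)+o(1),\tag{A.2}
$$
uniformly over $[0,1]$-valued functions $\chi$ of $(h,\Pi,\iota)$. The bound is also uniform over the law of $h$.

*Step 2: A differential inequality.* For (a), let $e=(N/2)^{1/2}\widehat\theta_\iota-c^\top h$. Fix $\epsilon>0$ and a smooth nondecreasing $f$ with $f=0$ on $(-\infty,0]$ and $f=1$ on $[\epsilon,\infty)$. In this part, put $\pi(x)=Ef(x-e)$.

Hold $G$, $\iota$, the seeds and the responses fixed, and integrate by parts in $h$ along $u$ against the joint density of $h$ and the responses. This gives
$$
E\{(c^\top u)f'(x-e)\}=-E\{f(x-e)(u^\top\zeta-u^\top h/\sqrt p)\}.
$$
We have $E|u^\top h|/\sqrt p\le Cp^{-1/4}$, and $f'$ is bounded. So (A.2) yields
$$
|\pi'(x)|\le\sigma\,\mathcal I\{\pi(x)\}+o(1)\quad\text{uniformly in }x.\tag{A.3}
$$

For (b), let $\chi$ be the test, and take expectations given $h_1=x$. Then $\pi'(x)=E(\chi\,c^\top\zeta)$. Write $u=(c^\top u)c+u_\perp$. Integration by parts in $(h_2,\dots,h_p)$ gives
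$$
E(\chi\,u_\perp^\top\zeta)=E(\chi\,u_\perp^\top h)/\sqrt p=o(1).
$$
Since $c^\top\zeta$ is bounded in $L^2$, we obtain $\pi'(x)=E(\chi\,u^\top\zeta)+o(1)$. So (A.3) holds here too.

*Step 3: Integration.* By (A.3), every subsequence of the functions $\pi$ has a further subsequence that converges locally uniformly. Any limit $\pi_\infty$ is Lipschitz and satisfies $|\pi_\infty'|\le\sigma\mathcal I(\pi_\infty)$ almost everywhere.

On each component of $\{0<\pi_\infty<1\}$, the function $\Phi^{-1}\circ\pi_\infty$ is therefore $\sigma$-Lipschitz. Such a component cannot have a finite endpoint. So either $\pi_\infty$ is identically 0 or 1, or $\Phi^{-1}\circ\pi_\infty$ is $\sigma$-Lipschitz on $\mathbb R$. This proves (b).

For (a), note that $P(|e|\le w)\le\pi(w+\epsilon)-\pi(-w)$. The upper limit of the right side is at most
$$
\sup_a\{\Phi(a+\sigma(2w+\epsilon))-\Phi(a)\}=2\Phi\{\sigma(w+\epsilon/2)\}-1 .
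$$
Let $\epsilon\to0$. ∎

### A.4: Proof of Theorem 3

*Part 1: Upper bounds.* In the first three ranges, use Section 2.2 with $D=1$, $R$ and $2R$, respectively. Let $J\le N$ tend to infinity slowly. In the fourth range, send $\Omega_m$ and $\widehat\theta_{(m)}$, and report the pooled interval.

With probability tending to one uniformly, all transmitted numbers are bounded by $N^C$. Recall that $R$ is fixed, $p\le N$ and $\|\Omega_m\|\le\kappa$. Truncating and rounding each number to $O(\log N)$ bits therefore changes the reported endpoints by $o(N^{-1/2})$. This is negligible, because all standard errors are at least $(\kappa N)^{-1/2}$. The budget is respected if $J$ grows slowly enough. By Theorem 1, every $\rho>\coth(D\alpha)$ is attainable, where $\coth\infty=1$.

*Part 2: Lower bounds.* Let $\rho$ be attainable, and let $D$ be the depth that Theorem 2 assigns to the budget. Fix $\Lambda_1,\Lambda_2$ with eigenvalues in $[1,\kappa]$.

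We may assume that $d^2$ divides $p$. Otherwise, on the fewer than $d^2$ surplus coordinates, set $\theta_0$ to zero and every $\Omega_m$ to the identity, and discard any targets among them.

An instance drawn from (2.4) satisfies (C2). It satisfies (C1) with probability at least $1-2\sqrt p/N\to1$, by Markov's inequality. Also, $(N/2)^{1/2}L_i/2\to z_{\beta/2}\sqrt{v_\infty}$ in probability.

Apply Theorem 2(a) to the midpoints of the intervals, with any $w>\rho z_{\beta/2}\sqrt{v_\infty}$. It gives $1-\beta\le2\Phi(w/\sqrt{v_D})-1$. Hence $\rho^2\ge v_D/v_\infty$. For $D=\infty$ this reads $\rho\ge1$. For finite $D$, Lemma 5 gives $\rho\ge\coth(D\alpha)$. ∎

## Appendix B: Some Useful Lemmas

We use the following concentration inequality (Meckes, 2019, Theorem 5.17). Let $U$ be a tuple of independent Haar matrices in $SO(r)$, with $r\ge3$. Let $f$ be $L$-Lipschitz for the $\ell_2$-sum of the Frobenius distances. Then
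$$
P\{|f(U)-Ef(U)|\ge t\}\le2\exp\{-(r-2)t^2/(24L^2)\}.\tag{B.1}
$$

**Lemma 1.** *Let $b\ge1$, and let $\{f_t\}$ be at most $e^b$ nonnegative $L$-Lipschitz functions. Then*
$$
\Big\|\max_t\big|f_t(U)-\|f_t(U)\|_{L^2}\big|\Big\|_{L^2}\le CL\sqrt{b/r}.
$$

*Proof.* With $Ef_t(U)$ as the centering, integrate the union bound obtained from (B.1). The two centerings differ by at most the standard deviation of $f_t(U)$, which is at most $CL/\sqrt r$. ∎

For a random vector $a$ and a finitely valued random variable $T$, define
$$
s_\ell(a\mid T)=\sup_P\|Pa\|_{L^2}.
$$
The supremum is over orthogonal projectors $P$ of rank at most $\ell$ that are functions of $T$. This quantity is small when $T$ does not help to place $a$ in a low-dimensional subspace.

**Lemma 2.** *Let $U$ be Haar in $SO(r)$, and let $V$ be either $\sqrt r\operatorname{vec}(U)$ or $\sqrt r$ times the first column of $U$. Let $T$ take at most $e^b$ values, with $b\ge1$. Let $\mathcal G\supset\sigma(T)$ be a $\sigma$-field that is conditionally independent of $V$ given $T$. Then, for every $\mathcal G$-measurable $a$ with $\|a\|\le1$, every $\ell\ge1$ and every $\delta\in(0,1)$,*
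$$
E\operatorname{var}(a^\top V\mid\mathcal G)\ge E\|a\|^2-s_\ell(a\mid T)^2-2\delta-\frac{Cb}{\delta^2\ell}.
$$

*Proof.* The vector $V$ has mean zero and identity covariance. Let $\mu_t$ and $\Sigma_t$ be its mean and covariance given $T=t$. Let $P_t$ project onto the eigenspaces of $\Sigma_t$ with eigenvalue at most $(1-\delta)^2$, and let $n_t$ be its rank.

The function $f_t(U)=\|P_t(V-\mu_t)\|$ is $\sqrt r$-Lipschitz. For fixed $t$, its unconditional second moment is at least $n_t$. On the other hand, $E\{f_T(U)^2\}\le(1-\delta)^2En_T$. Lemma 1 therefore gives
$$
(En_T)^{1/2}\le(1-\delta)(En_T)^{1/2}+C\sqrt b .
$$
Thus $En_T\le Cb/\delta^2$. By conditional independence,
$$
\operatorname{var}(a^\top V\mid\mathcal G)=a^\top\Sigma_Ta\ge\|a\|^2-\|P_Ta\|^2-2\delta .
$$
Finally, $E\|P_Ta\|^2\le s_\ell(a\mid T)^2+P(n_T>\ell)$. Markov's inequality completes the proof. ∎

**Lemma 3.** *Let $U_1,\dots,U_{D+1}$ be independent Haar matrices in $SO(r)$. Party 1 holds those with odd index, and party 2 holds those with even index. They run a deterministic $(R,B)$-protocol with transcript $\Pi$. Let $y_0$ be the first coordinate vector of $\mathbb R^r$. Let $\nu_1,\dots,\nu_k$ be fixed vectors with $\sum_i\nu_i\nu_i^\top\preceq I$, where $k=O(r)$. Put*
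$$
F_i=\sqrt r\,\nu_i^\top U_{D+1}\cdots U_1y_0 .
$$
*In each of the cases (i)–(iii) of Theorem 2, with $r$ in place of $p$,*
$$
k^{-1}\sum_iE\{E(F_i\mid\Pi)^2\}\to0,
$$
*uniformly over the protocol and the $\nu_i$.*

*Proof.* Note that $EF_i^2=\|\nu_i\|^2$. We show that almost all of this variance remains after conditioning. In cases (i) and (iii) it suffices to treat one unit vector $\nu$, and we write $F$ for the corresponding variable.

We repeatedly use the following fact. Fixing the messages of the first $j-1$ rounds, together with either or both messages of round $j$, restricts the two inputs to a product set. The inputs are therefore independent given those messages.

*Step 1: Case (i).* This case is a form of the gap-Hamming bound. Take $V=\sqrt rU_1y_0$, $a=U_2^\top\nu$, $T=\Pi$, $\mathcal G=\sigma(\Pi,U_2)$ and $b=B+1$. Applying Lemma 1 to the functions $O\mapsto\|P_tO^\top\nu\|$ gives
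$$
s_\ell(a\mid\Pi)\le\sqrt{\ell/r}+C\sqrt{b/r}.
$$
Choose $b\ll\ell\ll r$, and let $\delta\to0$ slowly in Lemma 2. Then $E\operatorname{var}(F\mid\mathcal G)\ge1-o(1)$, so $E(F\mid\mathcal G)\to0$ in $L^2$. Jensen's inequality gives the claim.

*Step 2: An enlarged protocol for cases (ii) and (iii).* In case (iii), put $x_0=\nu$. In case (ii), put $x_0=y_0$, and give the parties further independent Haar matrices $U_{R+2},\dots,U_{2R+1}$, again by parity.

Let $[\cdot]$ round unit vectors to a $(1/r)$-net of the unit sphere with at most $(3r)^r$ points. For $j\le R$, the matrices $U_j$ and $U_{2R+2-j}$ have the same owner. We let that owner append
$$
y_j=[U_jy_{j-1}],\qquad x_j=[U_{2R+2-j}^\top x_{j-1}]
$$
to its message in round $j$. The original messages are unchanged. The enlarged transcript takes at most $e^b$ values, where $b=B+2Rr\log(3r)\ll r^2$. In case (ii) we also have $b\ll kr$.

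Let $T_j$ consist of the first $j-1$ enlarged rounds and the round-$j$ message of the party that does *not* own $U_j$. The inputs are independent given $T_j$. Moreover, for $j<R$, the triple $(T_{j+1},x_j,y_j)$ is a function of $T_j$ and of the input of the owner of $U_j$.

Choose integers $\ell\ll r$ with $b\ll\ell r$. In case (ii), choose them so that also $b\ll\ell k$. Put
$$
\eta_j=s_{\ell r}(x_j\otimes y_j\mid T_j).
$$

*Step 3: Proof that $\eta_R\to0$.* The variable $T_1$ is independent of $U_{2R+1}^\top x_0\otimes U_1y_0$, whose second-moment matrix is $I/r^2$. Hence $\eta_1\le\sqrt{\ell/r}+2/r$.

Now let $j<R$. Obtain $y$ from $y_j$ by removing its projection on the $\ell$ leading eigenvectors of $E(y_jy_j^\top\mid T_j)$. Obtain $x$ from $x_j$ in the same way. Both conditional second-moment matrices have trace one, so
$$
E(xx^\top\mid T_j)\preceq I/\ell,\qquad E(yy^\top\mid T_j)\preceq I/\ell.\tag{B.2}
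$$
A rank-$\ell$ projector tensored with $I_r$ has rank $\ell r$. Consequently,
$$
\|x_j-x\|_{L^2}\le\eta_j,\qquad\|y_j-y\|_{L^2}\le\eta_j.\tag{B.3}
$$

Let $P$ be a $T_{j+1}$-measurable projector of rank at most $\ell r$. For nonrandom $O',O\in SO(r)$, define
$$
f_t(O',O)=\big[E\{\|P(O'^\top x\otimes Oy)\|^2\mid T_j=t\}\big]^{1/2}.
$$
By (B.2) and $\|x\|,\|y\|\le1$, this function is $\sqrt{2/\ell}$-Lipschitz. At independent Haar arguments, its second moment is at most $\ell/r$.

Given $T_j$, the triple $(P,x,y)$ is independent of $(U_{2R+1-j},U_{j+1})$, which are two distinct matrices of the other party. Lemma 1 now gives
$$
\|P(U_{2R+1-j}^\top x\otimes U_{j+1}y)\|_{L^2}=\|f_{T_j}(U_{2R+1-j},U_{j+1})\|_{L^2}\le\sqrt{\ell/r}+C\sqrt{b/(\ell r)} .
$$
Adding (B.3) and the rounding errors, we obtain
$$
\eta_{j+1}\le2\eta_j+2/r+\sqrt{\ell/r}+C\sqrt{b/(\ell r)} .
$$
Since $R$ is fixed, $\eta_R\to0$.

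*Step 4: The remaining factor.* Let $V=\sqrt r\operatorname{vec}(U_{R+1})$, with coordinates ordered so that $(x\otimes y)^\top V=\sqrt r\,x^\top U_{R+1}y$. Let $\mathcal G$ be generated by the enlarged transcript and an independent uniform index $\iota\le k$. All messages of the owner of $U_{R+1}$ are contained in $T_R$. So $\mathcal G$ is independent of $V$ given $T_R$.

In case (iii), take $a=x_R\otimes y_R$. Then $|F-a^\top V|\le2R/\sqrt r$, and so $E(a^\top V)^2=1+o(1)$. Lemma 2 with rank $\ell r$, and with $\delta\to0$ slowly, gives $E\operatorname{var}(a^\top V\mid\mathcal G)\ge1-o(1)$. Hence $E(F\mid\mathcal G)\to0$ in $L^2$.

In case (ii), take $a=\nu_\iota\otimes y_R$. Then $|F_\iota-a^\top V|\le R/\sqrt r$ and $EF_\iota^2=E\|a\|^2$. Obtain $y$ from $y_R$ as in Step 3. Given $T_R$, the second-moment matrix of $\nu_\iota\otimes y$ is at most $I/(k\ell)$. Therefore
$$
s_{\ell'}(a\mid T_R)\le\eta_R+\sqrt{\ell'/(k\ell)} .
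$$
Choose $b\ll\ell'\ll k\ell$, and apply Lemma 2 with rank $\ell'$. It follows that $E(F_\iota\mid\mathcal G)\to0$ in $L^2$.

In both cases Jensen's inequality gives the claim. All the bounds depend only on $(r,k,B,R)$, which proves uniformity. ∎

In (2.4), the designs of the two groups are strongly dependent. The next lemma finds a conditioning under which they become the independent inputs of Lemma 3.

**Lemma 4.** *Assume (2.4) and one of the cases (i)–(iii). Let $\xi_g$ be as in (A.1), and fix $W\perp\mathcal V_{g,D}$. Then*
$$
k^{-1}\sum_iE\{E(c_i^\top W^G\xi_g\mid h,\Pi)^2\}\to0,
$$
*uniformly over protocols and over the law of $h$.*

*Proof.* By symmetry, take $g=1$. We construct the model in a convenient way.

*Step 1: Aligning the noise.* Regard $A\otimes x$ as the $d\times dr$ matrix $(x_1A,\dots,x_rA)$. Then $G^\top\xi_1$ is a standard Gaussian $d\times dr$ matrix $Z$, independent of $G$. It has the law of $(S\otimes y_0)O$, where $S=(ZZ^\top)^{1/2}$ and $O$ is an independent Haar matrix in $O(dr)$.

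Right multiplication by $O$ is orthogonal and commutes with all left multiplications. We can therefore absorb it into $G$ without changing any matrix of the form $A^G$. So we may assume that
$$
\xi_1=G(S\otimes y_0),
$$
with $G$ Haar and independent of $S$. By the law of large numbers, $S/\sqrt{dr}\to I$ in $L^2$.

*Step 2: Separating the inputs.* Define $\mathcal U_0=\{0\}$, $\mathcal U_j=\mathcal V_{1,j}S$ for $1\le j\le D$, and $\mathcal U_{D+1}=\mathcal H$. Let $P_j$ project $\mathcal H$ onto $\mathcal U_j\cap\mathcal U_{j-1}^\perp$.

Take Haar matrices $U_1,\dots,U_{D+1}\in SO(r)$ and $Q\in O(p)$, independent of one another and of $S$. Put
$$
G=Q\sum_{j=1}^{D+1}P_j\otimes(U_j\cdots U_1).
$$
The sum is an orthogonal matrix. So $G$ is Haar and independent of $S$, as required.

Let $\mathcal L_g$ denote left multiplication by $\Lambda_g$, which is self-adjoint on $\mathcal H$. By the definition of $\mathcal V_{1,j}$, it preserves $\mathcal U_j$ whenever $j\equiv g\pmod 2$. Hence, for $i<j$, we have $P_j\mathcal L_gP_i=0$ unless $i=j-1$ and $j\equiv g\pmod 2$. The only possibly nonzero blocks of $Q^\top\Lambda_g^GQ$ are thus
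$$
P_j\mathcal L_gP_j\otimes I,\qquad P_j\mathcal L_gP_{j-1}\otimes U_j\quad(j\equiv g \bmod 2),
$$
and their transposes. Also $\xi_1=Q(S\otimes U_1y_0)$, because $S\in\mathcal U_1$.

The errors of group 1 are determined by $\xi_1$ and an independent Gaussian residual. Let $\mathcal R$ be generated by this residual, the errors of group 2, $h$, $Q$, $S$ and all random seeds. Then $\mathcal R$ is independent of the $U_j$.

Given $\mathcal R$, the data of group 1 depend only on the odd $U_j$, and those of group 2 only on the even $U_j$. Merging each group into one party gives a protocol as in Lemma 3.

*Step 3: Identifying the target.* Write $WS=A+A'$, where $A=P_{D+1}(WS)$ and $A'\in\mathcal U_D$. Since $S/\sqrt{dr}\to I$, the projector onto $\mathcal U_D$ converges in probability to the projector onto $\mathcal V_{1,D}$. The latter annihilates $W$. Uniform integrability of $\|S\|_F^2/r$ then gives $E\|A'\|_F^2=o(p)$. Because $G$ is independent of $S$,
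$$
E\{c_i^\top G(A'\otimes y_0)\}^2=E\|A'\|_F^2/p\to0 .
$$
The remaining part of $c_i^\top W^G\xi_1$ is
$$
c_i^\top Q(A\otimes U_{D+1}\cdots U_1y_0)=r^{-1/2}\|A\|_F\,F_i .
$$
Here $F_i$ is as in Lemma 3, with $\nu_i$ defined by $\nu_i^\top x=c_i^\top Q(A\otimes x)/\|A\|_F$. If $A=0$, we put $\nu_i=0$.

The $\nu_i$ are $\mathcal R$-measurable, and $\sum_i\nu_i\nu_i^\top\preceq I$ by Bessel's inequality. The factor $\|A\|_F^2/r$ is $\mathcal R$-measurable and has bounded mean. Apply Lemma 3 given $\mathcal R$, and then Jensen's inequality. ∎

**Lemma 5.** *For every integer $D\ge1$ and every $\epsilon>0$, there are $\Lambda_1,\Lambda_2$ with eigenvalues in $\{1,\kappa\}$ such that $v_D/v_\infty\ge\coth^2(D\alpha)-\epsilon$.*

*Proof.* We take $\Lambda_g=\gamma(\cosh\alpha\cdot I-A_g)$, where $A_1,A_2$ are symmetric and $A_g^2=I$.

*Step 1: The pair.* Let $\mathcal P_D$ be the direct sum, over $\varphi=(2j-1)\pi/(2D)$ for $j=1,\dots,D$, of the pairs
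$$
A_1=\begin{pmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&-\cos\varphi\end{pmatrix},\qquad
A_2=\begin{pmatrix}\cos\varphi&-\sin\varphi\\ -\sin\varphi&-\cos\varphi\end{pmatrix}.
$$
Put $w_0=I$. For $j\ge1$, put $w_j=A_1A_2A_1\cdots$ and $w_{-j}=A_2A_1A_2\cdots$, with $j$ factors each. Then $w_i^\top w_j$ is an alternating product of $|i-j|$ factors.

Alternating products of odd length have trace zero. Those of length $2l$ are rotations by $\pm2l\varphi$, and $\sum_\varphi\cos(2l\varphi)=0$ for $0<l<D$. Hence
$$
\langle w_i,w_j\rangle=\mathbf 1\{i=j\}\quad\text{in }\mathcal P_D,\ \text{whenever }|i-j|\le2D-1.\tag{B.4}
$$
Our pair is the direct sum of $K$ copies of $\mathcal P_D$ and one copy of $\mathcal P_{D+1}$, where $K\to\infty$. By (B.4) for $\mathcal P_{D+1}$, the matrices $w_{-D},\dots,w_D$ are linearly independent in this direct sum.

*Step 2: The value of $v_\infty$.* The numbers $\cos\varphi$ are the zeros of the Chebyshev polynomial $\mathcal T_D$ of the first kind, and they are symmetric about zero. In $\mathcal P_D$, the eigenvalues of $\Lambda_1+\Lambda_2$ are $2\gamma(\cosh\alpha\pm\cos\varphi)$. Hence, as $K\to\infty$,
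$$
v_\infty\to\frac1{2\gamma D}\,\frac{\mathcal T_D'(\cosh\alpha)}{\mathcal T_D(\cosh\alpha)}=\frac{\tanh D\alpha}{2\sqrt\kappa}.
$$

*Step 3: A lower bound for $v_D$.* The space $\mathcal V_{g,D}$ is spanned by $2D$ consecutive $w_j$. These are the $w_j$ with $|j|<D$, together with whichever of $w_{\pm D}$ ends in $A_g$.

Let $(W_1,W_2)$ be feasible in (2.3). The matrices $C_g=W_g\Lambda_g^{1/2}$ lie in $\mathcal V_{g,D}$ and sum to $I$. By linear independence, neither involves $w_{\pm D}$, and their coefficients of $w_j$ sum to $\mathbf 1\{j=0\}$.

Now restrict all matrices to one copy of $\mathcal P_D$, with its own normalized inner product. Put
$$
t_j=\frac{\cosh\{(D-|j|)\alpha\}}{\cosh D\alpha},\qquad \Psi_g=\sum_jt_jw_j,
$$
where the sum runs over the $2D$ indices spanning $\mathcal V_{g,D}$. By (B.4),
$$
\sum_g\langle W_g,\Psi_g\Lambda_g^{1/2}\rangle=\sum_g\langle C_g,\Psi_g\rangle=t_0=1.\tag{B.5}
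$$
Right multiplication by $A_g$ exchanges the $2D$ matrices spanning $\mathcal V_{g,D}$ in adjacent pairs. Each pair $(j,j+1)$ with $-D\le j<D$ occurs for exactly one $g$. So (B.4) also gives
$$
\sum_g|\Psi_g\Lambda_g^{1/2}|^2=\gamma\sum_{j=-D}^{D-1}\big\{(t_j^2+t_{j+1}^2)\cosh\alpha-2t_jt_{j+1}\big\}.
$$
We have $2t_j\cosh\alpha=t_{j-1}+t_{j+1}$ for $0<|j|<D$, and $t_D\cosh\alpha=t_{D-1}$. The right side therefore reduces to
$$
2\gamma(\cosh\alpha-t_1)=2\sqrt\kappa\tanh D\alpha .
$$
The Cauchy–Schwarz inequality in (B.5) now shows that $\sum_g|W_g|^2\ge\coth(D\alpha)/(2\sqrt\kappa)$ on each copy of $\mathcal P_D$.

These copies occupy a fraction of the dimension that tends to one. Hence $\liminf_{K\to\infty}v_D\ge\coth(D\alpha)/(2\sqrt\kappa)$. Dividing by the limit in Step 2 completes the proof. ∎
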